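# The critical power of the weights in adaptive LASSO expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the conditions on the power $\gamma$ of the weights can be relaxed in the adaptive LASSO expectile estimator of Ciuperca (2018). The errors are i.i.d. with four moments. The design is deterministic, bounded and well conditioned (on nearly sparse vectors when $c\ge1$). There are at most $n^c$ variables and $n^s$ non-zero coefficients, each of size at least $n^{-b}$, which must exceed the error of the pilot estimator. We find the exact exponent of the worst-case number of selection errors.

For $c<1$ and an expectile index other than $1/2$, the exponent depends on the error law near zero and is attained under an explicit non-degeneracy condition. When $s=c$ and $b=0$, the critical power is $c/(1-c)$ for errors with an atom at zero, so Ciuperca's condition is optimal. It is $\max\{c,\,c/(2-2c)\}$ for shifted exponential errors, compared with $c$ for Gaussian least squares.

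For $c\ge1$ and $2b<1-s$, with a LASSO pilot and weights capped at $n^{1/2}$, the admissible powers form, up to its endpoints, the interval $s/(1-s-2b)<\gamma<(1-s)/(2b)$. It is empty when $2b>(1-s)^2$. The lower bounds hold simultaneously for all values of the final tuning parameter, and for all pilot tuning parameters of order $o(n^{-b-s/2})$.

## 1. Introduction

This paper asks how strongly the weights of an adaptive LASSO must separate the variables when many of them are significant. We work in the linear model
$$Y_i=X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the deterministic vectors $X_i\in\mathbb R^p$ are the rows of a matrix $\mathbb X$. Put $\mathcal A=\{j:\beta^0_j\ne0\}$ and $p_0=|\mathcal A|$. For fixed exponents $0<s<1$, $c\ge s$ and $b\ge0$, we suppose throughout that
$$p\le n^c,\qquad 1\le p_0\le n^s,\qquad \min_{j\in\mathcal A}|\beta^0_j|\ge n^{-b}.\tag{2}$$
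Coefficients of fixed size correspond to $b=0$.

For $\tau\in(0,1)$, the expectile loss of Newey and Powell (1987) is $\rho_\tau(x)=|\tau-\mathbb 1_{x<0}|x^2$. Write $h(x)=2|\tau-\mathbb 1_{x<0}|$ and $g(x)=\rho_\tau'(x)=xh(x)$. We use three assumptions of Ciuperca (2018), with the numbering of that paper.

**(A1)** The $\varepsilon_i$ are i.i.d. copies of $\varepsilon$, with $0<\mathbb E[\varepsilon^4]<\infty$ and $\mathbb E[g(\varepsilon)]=0$.

**(A2)** The eigenvalues of $n^{-1}\mathbb X^t\mathbb X$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.

**(A4)** The entries of $\mathbb X$ are bounded by a constant.

Its remaining assumption (A3), namely $(p/n)^{1/2}\max_i\|X_i\|_2\to0$, follows from (A4) when $c<1/2$. We do not need it.

Let $Q_n(\beta)=\sum_i\rho_\tau(Y_i-X_i^t\beta)$. The adaptive LASSO expectile estimator $\widehat\beta$ minimizes
$$Q_n(\beta)+n\lambda\sum_{j=1}^p\omega_j|\beta_j|,\qquad\lambda>0.\tag{3}$$
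Here $\omega_j$ is the absolute value of a pilot estimate raised to the power $-\gamma$, with $\gamma>0$, and possibly capped. An infinite weight forces $\beta_j=0$. Let $\widehat{\mathcal A}$ be the support of $\widehat\beta$. The *number of selection errors* is $|\widehat{\mathcal A}\setminus\mathcal A|+|\mathcal A\setminus\widehat{\mathcal A}|$.

For fixed $p$, every $\gamma>0$ gives consistent selection (Zou, 2006). For growing $p$, the known sufficient conditions are more restrictive. Zou and Zhang (2009) take $\gamma>2c/(1-c)$ for least squares. For expectiles, Ciuperca (2018, Remark 2.1) requires $\gamma>c/(1-c)$ when $p_0$ has the order of $p$. With a LASSO pilot tuned at the usual level, the two conditions of Theorem 3.2 in that paper amount to $\gamma>s/(1-s)$. Huang et al. (2008) and van de Geer et al. (2011) give upper bounds for least squares with $\gamma=1$.

Less is known about necessity. The irrepresentable condition (Zhao and Yu, 2006; Zou, 2006) shows that a null variable can be selected because it is correlated with many significant ones. The closest work to ours is van de Geer et al. (2011). For prescribed weights, they show by an example that the weight of such a variable may have to dominate $\|\omega_{\mathcal A}\|_2$. Our designs build on that idea. Kapetanios et al. (2026) give a necessary condition for weights with finite limits, and note that it does not cover consistent pilots.

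To locate the critical power, one must also show that the actual pilot is large on exactly these variables, and that no choice of $\lambda$ compensates for this. For $c<1$ we use the accumulation of the biases of many small groups. This effect goes back to Huber (1973), and here it is amplified by the kink of $g$ at zero; see Holzmann and Klar (2016) for the effect of an atom on a single sample expectile. For $c\ge1$ we use the shrinkage of the LASSO, together with one linear dependence among the columns which keeps the pilot error large when the shrinkage is removed. To our knowledge, the resulting lower bounds are new, and so is the improved upper bound for $c<1$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1$ for a vector of ones, $x_+=\max(x,0)$, $\ell=\log n$ and $a=\mathbb E[h(\varepsilon)]$. The constant $C$ may change from line to line but never depends on $n$ or on a tuning parameter. We write $u\asymp v$ when $C^{-1}v\le u\le Cv$.

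Section 2 treats $c<1$ and Section 3 treats $c\ge1$. Section 4 gives numerical values of the thresholds, and Section 5 contains the proofs.

## 2. Case $c<1$, fewer parameters than observations

In this section the pilot is the expectile estimator $\widetilde\beta=\arg\min Q_n$, and $\omega_j=|\widetilde\beta_j|^{-\gamma}$. The mass of the errors near the kink is measured by an index $\kappa\in[0,1]$.

**(A5)** $\mathbb P[|\varepsilon|\le t]\le Ct^\kappa$ for all $t>0$.

Every law satisfies (A5) with $\kappa=0$, and a bounded density gives $\kappa=1$. Define
$$\varrho=(1+\kappa)(1-c),\qquad r_n(k)=n^{-1/2}+n^{-\varrho/2}k^{-1/2},$$
$$\Phi(\gamma)=\max\Big\{s-\gamma(1-2b),\ \frac{s-\gamma(\varrho-2b)}{1+\gamma}\Big\}.\tag{4}$$
We assume $2b<\min(1,\varrho)$ throughout this section. Then $\Phi(\gamma)<s$, and $\Phi$ changes sign from positive to negative at
$$\gamma^*=\frac{s}{\min(1,\varrho)-2b}.$$

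**Theorem 2.1.** *Assume (A1), (A2), (A4) and (A5). Let $x\ge0$ satisfy $x>\Phi(\gamma)$, and take $\lambda=n^{(x-s)/2-b\gamma}r_n(n^x)/\ell$.*

*(i) With probability tending to one, $|\widehat{\mathcal A}\setminus\mathcal A|<n^x$ and $|\mathcal A\setminus\widehat{\mathcal A}|<n^x$. In particular, if $\gamma>\gamma^*$, the choice $x=0$ gives $\mathbb P[\widehat{\mathcal A}=\mathcal A]\to1$.*

*(ii) Suppose that $\gamma>\gamma^*$, $x=0$ and $\varrho>1$. Let $\Upsilon=n^{-1}\mathbb X_{\mathcal A}^t\mathbb X_{\mathcal A}$. For any deterministic unit vectors $u\in\mathbb R^{p_0}$,*
$$n^{1/2}(u^t\Upsilon^{-1}u)^{-1/2}u^t(\widehat\beta-\beta^0)_{\mathcal A}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\big(0,\mathbb E[g^2(\varepsilon)]/a^2\big).$$

For the converse, the index $\kappa$ must be attained.

**(A6)** We have $\tau\neq1/2$, and one of the following holds:

- $\kappa<1$ and $\mathbb P[|\varepsilon|\le t]\ge C^{-1}t^\kappa$ for $0<t\le1$;
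- $\kappa=1$, the law of $\varepsilon$ has a density $f$ near zero which is continuous at zero, and $f(0)\,\mathbb E[g^2(\varepsilon)]\ne4\tau a\,\mathbb E[\varepsilon_+]$.

For $\kappa=0$, the first alternative means an atom at zero, as for the uniform law on $\{-\tau,0,1-\tau\}$. We check in Section 4 that shifted exponential errors satisfy the second.

**Theorem 2.2.** *Fix any error law satisfying (A1), (A5) and (A6), and let $0\le x<\Phi(\gamma)$. There are designs with entries in $\{-1,0,1\}$ satisfying (A2), with $p\asymp n^c$, $p_0\asymp n^s$ and all non-zero coefficients equal to $n^{-b}$, for which the following holds with probability tending to one: for every $\lambda>0$, the estimator $\widehat\beta$ makes at least $n^x$ selection errors.*

Thus, for $\gamma<\gamma^*$, the worst-case number of errors at the best point of the regularization path has exponent exactly $\Phi(\gamma)$. Since the lower bound covers the whole path, choosing $\lambda$ from the data does not help. The boundary value $\gamma=\gamma^*$ is not decided here.

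For least squares the score has no kink, and the threshold is lower.

**Theorem 2.3.** *Let $\tau=1/2$, and suppose that $c\le1/2$ or that $\varepsilon$ is sub-Gaussian. Then Theorems 2.1(i) and 2.2 hold with $\varrho$ replaced by $1$, without (A5) and (A6). In particular, $\gamma^*=s/(1-2b)$.*

**Remark 2.1.** Take $s=c$ and $b=0$.

1) For $\tau\ne1/2$ and an atom at zero, $\gamma^*=c/(1-c)$. When $c<1/2$, our designs also satisfy (A3). The threshold in Remark 2.1 of Ciuperca (2018) therefore cannot be lowered under the assumptions of that paper.

2) For errors with a bounded density and $c<1/2$, both oracle properties already hold for $\gamma>c$.

3) Under (A6), $\gamma^*\to\infty$ as $c\to1$, even for smooth errors. For Gaussian least squares, $\gamma=1$ works for every $c<1$.

## 3. Case $c\ge1$, more parameters than observations

Assumption (A2) is impossible when $p>n$, so we restrict it to nearly sparse vectors.

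**(A2′)** $m_0\|v\|^2\le n^{-1}\|\mathbb Xv\|^2\le M_0\|v\|^2$ whenever $\|v\|_1\le4n^{s/2}\|v\|$.

The pilot $\check\beta$ is now a minimizer of $n^{-1}Q_n(\beta)+\nu\|\beta\|_1$, the LASSO expectile estimator of Gu and Zou (2016). The weights are
$$\omega_j=\min\big(|\check\beta_j|^{-\gamma},\,n^\zeta\big),\qquad 0<\zeta\le\infty.$$
Ciuperca (2018) takes $\zeta=1/2$, while $\zeta=\infty$ gives the usual uncapped weights. We assume $2b<1-s$ throughout this section, and put
$$\Psi(\gamma)=s-\min\Big\{\frac{\gamma(1-2b)}{1+\gamma},\ 2(\zeta-b\gamma)_+\Big\}.\tag{5}$$
The upper bound follows the arguments of Bickel et al. (2009) and van de Geer et al. (2011).

**Theorem 3.1.** *Assume (A1), (A2′) and (A4). Take $\nu=n^{-1/2}\ell$ and $\lambda=\nu n^{-\min(b\gamma,\zeta)}$. If $0\le x<s$ and $x>\Psi(\gamma)$, then with probability tending to one $\mathcal A\subseteq\widehat{\mathcal A}$ and $|\widehat{\mathcal A}\setminus\mathcal A|<n^x$. In particular, $\mathbb P[\widehat{\mathcal A}=\mathcal A]\to1$ when $\Psi(\gamma)<0$.*

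The matching lower bound holds for every expectile index and every error law in (A1). It also allows arbitrarily small $\nu$.

**Theorem 3.2.** *Fix any $\tau\in(0,1)$ and any error law satisfying (A1). Let $0\le x<\Psi(\gamma)$, and let $\bar\nu_n=o(n^{-b-s/2})$. There are designs satisfying (A2′) and (A4), with $p=\lfloor n^c\rfloor$, $p_0\asymp n^s$ and all non-zero coefficients equal to $n^{-b}$, for which the following holds with probability tending to one: for every $\nu\in(0,\bar\nu_n]$, every $\lambda>0$ and every choice of minimizers, $\widehat\beta$ makes at least $n^x$ selection errors.*

For $b=0$, the restriction on $\nu$ is the requirement $a_n=p_0^{1/2}\nu_n\to0$ of Ciuperca (2018).

**Remark 3.1.** 1) With the cap $\zeta=1/2$, we have $\Psi(\gamma)<0$ exactly when
$$\frac{s}{1-s-2b}<\gamma<\frac{1-s}{2b},$$
and $\Psi(\gamma)>0$ when either inequality is strictly reversed. For $b=0$ the upper limit is infinite, and the threshold $s/(1-s)$ of Ciuperca (2018) is optimal.

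2) For $\zeta=1/2$ and $b>0$, a power that is too large also fails, because the weights of the significant variables approach the cap. The first term of the minimum in (5) increases with $\gamma$ and the second decreases. They meet at $\gamma=(2b)^{-1/2}$, which gives
$$\min_{\gamma>0}\Psi(\gamma)=s-1+\sqrt{2b}.$$
The critical signal size for this procedure is therefore $n^{-(1-s)^2/2}$.

3) Without the cap, the critical signal size is $p_0^{(1+1/\gamma)/2}n^{-1/2}$. For $\gamma=1$ this is $p_0/\sqrt n$, even for Gaussian least squares.

4) These limits concern the estimator rather than the selection problem. In the settings of Theorems 2.1 and 3.1, the proofs show that thresholding the pilot at $n^{-b}/2$ recovers $\mathcal A$.

## 4. Numerical values

The following table evaluates $\gamma^*$ for $s=c$ and $b=0$. The entries come from the formulas, not from simulation. The last row is the sufficient condition of Zou and Zhang (2009).

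| | $c=1/4$ | $c=2/5$ | $c=2/3$ | $c=9/10$ |
|---|---|---|---|---|
| $\tau\ne1/2$, atom at zero | $1/3$ | $2/3$ | $2$ | $9$ |
| $\tau\ne1/2$, $\kappa=1/2$ | $1/4$ | $4/9$ | $4/3$ | $6$ |
| $\tau\ne1/2$, shifted exponential | $1/4$ | $2/5$ | $1$ | $9/2$ |
| $\tau=1/2$, Gaussian | $1/4$ | $2/5$ | $2/3$ | $9/10$ |
| $2c/(1-c)$ | $2/3$ | $4/3$ | $4$ | $18$ |

To justify the third row, let $\varepsilon+x_0$ be standard exponential, with $x_0>0$ and $x_0\ne1$. The simulations of Ciuperca (2018) use $x_0=2.5$. Put $\varepsilon_-=(-\varepsilon)_+$. Then $f(0)=\mathbb E[\varepsilon_+]=e^{-x_0}$, and (A1) reads $(1-\tau)\mathbb E[\varepsilon_-]=\tau e^{-x_0}$, with $\tau\ne1/2$. Since $\varepsilon_-\le x_0$,
$$\mathbb E[g^2(\varepsilon)]-4\tau a=4(1-\tau)\big\{(1-\tau)\mathbb E[\varepsilon_-^2]-2\tau(1-e^{-x_0})\big\}\le4\tau(1-\tau)\big\{x_0e^{-x_0}-2(1-e^{-x_0})\big\}<0.$$
Hence (A6) holds.

Those simulations mainly use $\gamma=5/8$ and $\gamma=1$. In the setting of Section 3 with $b=0$ and $\zeta=1/2$, the critical sparsities for these powers are $n^{5/13}$ and $n^{1/2}$. At $p_0\asymp n^{1/2}$ and $\gamma=5/8$, the worst-case number of errors has exponent $3/26$.

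## 5. Proofs

Put $\xi_i=g(\varepsilon_i)$, and define the score $z(\beta)=n^{-1}\mathbb X^tg(Y-\mathbb X\beta)$, with $g$ applied to each coordinate. The slopes of $g$ lie in $[2\min(\tau,1-\tau),2]$. Hence
$$z(\beta')-z(\beta)=n^{-1}\mathbb X^tD\,\mathbb X(\beta-\beta')\tag{6}$$
for a diagonal matrix $D$ with entries in that interval. For any design or block of a design satisfying (A2), this gives
$$\langle z(\beta')-z(\beta),\beta-\beta'\rangle\asymp\|\beta-\beta'\|^2,\qquad\|z(\beta')-z(\beta)\|\asymp\|\beta-\beta'\|.\tag{7}$$
Every minimizer of (3) satisfies
$$|z_j(\widehat\beta)|\le\lambda\omega_j\ \text{ for all }j,\qquad z_j(\widehat\beta)=\lambda\omega_j\,\mathrm{sgn}(\widehat\beta_j)\ \text{ for }j\in\widehat{\mathcal A}.\tag{8}$$
The same holds for $\check\beta$ with $\nu$ in place of $\lambda\omega_j$. Under (A4), symmetrization and the maximal inequality for Rademacher sums give
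$$\mathbb E\|z(\beta^0)\|_\infty\le Cn^{-1}\ell^{1/2}\,\mathbb E\|\xi\|\le C(\ell/n)^{1/2}.\tag{9}$$
All inequalities below are for sufficiently large $n$.

### 5.1. Proofs of the results of Section 2

The function $\Phi$ enters through the relation
$$n^x\,r_n(n^x)^{-2\gamma}\asymp n^{\min\{x+\gamma,\ x(1+\gamma)+\gamma\varrho\}}.\tag{10}$$
The exponent on the right exceeds $s+2b\gamma$ when $x>\Phi(\gamma)$, and is smaller than $s+2b\gamma$ when $x<\Phi(\gamma)$.

Let $\bar\beta$ minimize $Q_n$ among vectors supported on $\mathcal A$.

**Lemma 5.1.** *Under (A1), (A2), (A4) and (A5),*
$$\big\|(\bar\beta-\beta^0)_{\mathcal A}-(an)^{-1}\Upsilon^{-1}\mathbb X_{\mathcal A}^t\xi\big\|=O_{\mathbb P}(n^{-\varrho/2}).\tag{11}$$
*Moreover, with probability tending to one, each of the vectors $v=\widetilde\beta-\beta^0$, $v=\bar\beta-\beta^0$ and $v=z(\bar\beta)$ satisfies*
$$\|v_S\|\le\ell^2|S|^{1/2}r_n(|S|)\quad\text{for every non-empty }S\subseteq\{1,\dots,p\}.\tag{12}$$

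**Proof.** Let $J$ be either $\mathcal A$ or $\{1,\dots,p\}$. Let $\Pi^J$ and $\Pi$ be the orthogonal projections on the column spaces of $\mathbb X_J$ and $\mathbb X$. By (A2) and (A4), all their entries are at most $C\eta$ in absolute value, where $\eta=n^{c-1}$.

Put $t=a^{-1}\Pi^J\xi$ and $t_i'=t_i-a^{-1}\Pi^J_{ii}\xi_i$. Then $t'_i$ is independent of $\varepsilon_i$, and
$$\mathbb E[t_i'^4]\le C\Big(\sum_j(\Pi_{ij}^J)^2\Big)^2\le C\eta^2.$$
Let $\bar g(w)=\mathbb E[g(\varepsilon-w)]$. Since $g$ is linear on each half-line,
$$|\bar g(w)+aw|\le2|w|\,\mathbb P[|\varepsilon|\le|w|]\le C|w|^{1+\kappa}.$$
The function $F(e,w)=g(e-w)-g(e)-\bar g(w)$ is $2$-Lipschitz in $w$. It vanishes at $w=0$ and satisfies $\mathbb E[F(\varepsilon,w)]=0$. With $F_i=F(\varepsilon_i,t_i')$, we obtain
$$g(\varepsilon_i-t_i)=\xi_i-at_i+F_i+U_i,\qquad|U_i|\le C\big(\eta|\xi_i|+|t_i'|^{1+\kappa}\big).$$
In particular, $\mathbb E[U_i^2]\le C\eta^{1+\kappa}$ and $\mathbb E[F_i^2]\le C\eta$.

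For $i\ne j$, let $F_i^{(j)}$ be $F_i$ with the term containing $\xi_j$ removed from $t_i'$. Each of $F_i^{(j)}F_j$, $F_iF_j^{(i)}$ and $F_i^{(j)}F_j^{(i)}$ has mean zero, as one sees by integrating first over $\varepsilon_j$ or $\varepsilon_i$. Therefore
$$|\mathbb E[F_iF_j]|=\big|\mathbb E[(F_i-F_i^{(j)})(F_j-F_j^{(i)})]\big|\le C(\Pi^J_{ij})^2.$$
Since $\sum_{i,j}(\Pi^J_{ij})^2=|J|\le n\eta$, it follows that
$$\mathbb E\|\Pi F\|^2=\sum_{i,j}\Pi_{ij}\,\mathbb E[F_iF_j]\le Cn\eta^2.$$

Let $\beta^L$ be supported on $J$ and satisfy $\mathbb X(\beta^L-\beta^0)=t$. Using $\mathbb X^t=\mathbb X^t\Pi$ and $\eta^{1+\kappa}=n^{-\varrho}$, we get
$$\big\|z(\beta^L)-n^{-1}\mathbb X^t(I-\Pi^J)\xi\big\|=O_{\mathbb P}(n^{-\varrho/2}).$$
The subtracted vector vanishes on $J$. By (7), the minimizer of $Q_n$ among vectors supported on $J$ is within $O_{\mathbb P}(n^{-\varrho/2})$ of $\beta^L$, and the two scores differ by the same order. This proves (11).

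It also shows that each vector in (12) equals $M\xi$ plus a remainder of norm $O_{\mathbb P}(n^{-\varrho/2})$. Here $M$ is deterministic, $M=M\Pi$ and $\|M\|\le Cn^{-1/2}$. The columns of $M$ thus have norm at most $C(\eta/n)^{1/2}$.

Write $\xi=\xi'+\xi''$, where $\xi_i'$ is $\xi_i\mathbb 1_{|\xi_i|\le\eta^{-1/2}}$ minus its mean. The fourth moment gives $\mathbb E[\xi_i''^2]\le C\eta$, so
$$\mathbb E\|M\xi''\|^2\le C\eta^2\le Cn^{-\varrho}.$$
Each coordinate of $M\xi'$ has variance at most $C/n$ and independent summands bounded by $Cn^{-1/2}$. Bernstein's inequality and a union bound give $\|M\xi'\|_\infty=O_{\mathbb P}(\ell n^{-1/2})$. Relation (12) follows. ∎

**Proof of Theorem 2.1.** (i) Work on the event (12). Since $\ell^2r_n(1)=o(n^{-b})$, both $|\widetilde\beta_j|$ and $|\bar\beta_j|$ are at least $n^{-b}/2$ on $\mathcal A$. Hence
$$\lambda\|\omega_{\mathcal A}\|\le C\delta_n,\qquad\text{where }\delta_n=n^{x/2}r_n(n^x)/\ell.$$
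Put $S=\widehat{\mathcal A}\setminus\mathcal A$, $N=|S|$ and $\Delta=\widehat\beta-\bar\beta$. We have $z_{\mathcal A}(\bar\beta)=0$, and $\langle z_S(\widehat\beta),\Delta_S\rangle\ge0$ by (8). The two parts of (7) then give, in turn,
$$\|\Delta\|\le C\big(\delta_n+\|z_S(\bar\beta)\|\big),\qquad\lambda\|\omega_S\|=\|z_S(\widehat\beta)\|\le C\big(\delta_n+\|z_S(\bar\beta)\|\big).\tag{13}$$

Suppose that $N\ge n^x$. Since $k^{1/2}r_n(k)$ increases with $k$, the right sides of (13) are at most $C\ell^2N^{1/2}r_n(N)$. Jensen's inequality and (12) give
$$\|\omega_S\|^2\ge N\big(\|\widetilde\beta_S\|^2/N\big)^{-\gamma}\ge N\big(\ell^2r_n(N)\big)^{-2\gamma}.$$
As $r_n$ decreases, we obtain $\lambda\le C\ell^{2+2\gamma}r_n(n^x)^{1+\gamma}$. Equivalently,
$$n^xr_n(n^x)^{-2\gamma}\le C\ell^{6+4\gamma}n^{s+2b\gamma},$$
which contradicts (10). Thus $N<n^x$.

Each missed variable contributes at least $n^{-2b}/4$ to $\|\Delta\|^2$. By (13), the number of missed variables is at most $Cn^{2b}\ell^4n^xr_n(1)^2=o(n^x)$.

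(ii) When $S$ is empty, (13) gives $\|\widehat\beta-\bar\beta\|\le C\delta_n=o(n^{-1/2})$. The remainder in (11) is $o_{\mathbb P}(n^{-1/2})$ because $\varrho>1$. The standardized linear term equals $a^{-1}\langle v,\xi\rangle$ for a unit vector $v$ in the column space of $\mathbb X$. Since $\max_iv_i^2\le\max_i\Pi_{ii}\to0$, Lindeberg's theorem applies. ∎

**The designs for the lower bounds.** Let $R_4=\mathbf 1\mathbf 1^t-2I_4$. For $k$ a power of $4$, let $R_k$ be the Kronecker power of $R_4$ of order $k$. It is a symmetric Hadamard matrix, and $R_k\mathbf 1=\sqrt k\,\mathbf 1$.

For a Hadamard matrix $W$ of order $k=o(n)$, let $[W]$ be obtained by repeating each row $m=\lfloor n/(8k)\rfloor$ times. Then $n^{-1}[W]^t[W]=(1/8+o(1))I$. Rows of a design that are not assigned to any block are set to zero.

Fix $x'\in(0,s)$. Let $q$ and $p_1$ be the largest powers of $4$ not exceeding $n^{x'}$ and $n^s/2$ respectively, and put $d=p_1/q$ and $\sigma=n^{-b}$. Take a set $\mathcal A$ of $p_1$ variables with coefficient $\sigma$, and a set $\mathcal N$ of at most $n$ variables with coefficient zero. A subset $T\subseteq\mathcal N$ of $q$ variables will be called the *decoys*. The design is
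$$\begin{pmatrix}[R_{p_1}]&[R_{p_1}]G\\0&\mathbb Z\end{pmatrix},\qquad G_T=I_q\otimes d^{-1/2}\mathbf 1,\qquad G_{\mathcal N\setminus T}=0.\tag{14}$$
Thus each decoy is tied to its own group of $d$ significant variables. We have $\|G\|=1$, and $R_{p_1}G_T=R_q\otimes\mathbf 1$ has entries $\pm1$. We require $\mathbb Z$ to have bounded entries and to satisfy
$$\|\mathbb Z\|\le C\sqrt n,\qquad\|\mathbb Zv\|\ge C^{-1}\sqrt n\,\|v\|\ \text{ whenever $v$ has at most $q$ non-zero entries}.\tag{15}$$

The upper rows involve only $\theta=\beta_{\mathcal A}+G\beta_{\mathcal N}$, and $z_{\mathcal A}$ is their score as a function of $\theta$. Let $\widetilde\theta$ be their expectile estimator. Let $y(\beta_{\mathcal N})$ be the score of the lower rows, and put $y^0=y(0)$. Then
$$z_{\mathcal N}=G^tz_{\mathcal A}+y.\tag{16}$$

**Lemma 5.2.** *Assume (A1) and $2b<1$, and take the design above. On an event of probability tending to one, the following holds for all $\lambda>0$, all $\bar\omega>0$ and all weights $\omega_j\in(0,\infty]$. If*

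- *$\bar\omega/2\le\omega_j\le2\bar\omega$ for every $j\in\mathcal A$, and*
- *$\omega_j\le\bar\omega\sqrt d/\ell$ for all but at most $q/\ell^4$ decoys,*

*then every minimizer of (3) makes more than $q/\ell^4$ selection errors.*

**Proof.** We use the event
$$\|y^0\|_\infty\le\frac{\ell}{\sqrt n},\qquad|\langle y^0_T,\mathbf 1\rangle|\le\ell\sqrt{\frac qn},\qquad\|y^0_T\|\ge C^{-1}\sqrt{\frac qn},\qquad\|\widetilde\theta-\sigma\mathbf 1\|\le\ell\sqrt{\frac{p_1}n}.$$
Its probability tends to one. The first bound follows from (9). The second and fourth follow from second moments and (7). For the third, the quadratic form $\|y_T^0\|^2$ has mean of order $q/n$ and variance at most $Cn^{-4}q\|\mathbb Z_T\|^4\le Cq/n^2$.

Suppose that a minimizer $\widehat\beta$ makes at most $q/\ell^4$ errors, and evaluate $z$, $y$ and $\theta$ at $\widehat\beta$. Put
$$\Lambda=\lambda\bar\omega,\qquad\Gamma=\sqrt{q/n}+\Lambda\sqrt{p_1},\qquad v=y^0+G^tz_{\mathcal A}.$$
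By (8), $|z_j|\le2\Lambda$ on $\mathcal A$, and $|z_j|\ge\Lambda/2$ on at least half of $\mathcal A$. Together with (7), this gives
$$\|z_{\mathcal A}\|\asymp\|\widetilde\theta-\theta\|\asymp\Lambda\sqrt{p_1},\qquad\langle z_{\mathcal A},\widetilde\theta-\theta\rangle\asymp\Lambda^2p_1.\tag{17}$$
Also $\|v\|_\infty\le\ell n^{-1/2}+2\Lambda\sqrt d$, so
$$\|v_S\|\le2\Gamma/\ell\quad\text{whenever }|S|\le q/\ell^4.\tag{18}$$

*Step 1: the selected null variables have little effect.* By (8), $\langle z_{\mathcal N},\widehat\beta_{\mathcal N}\rangle\ge0$. Relations (6), (15) and (16) therefore give
$$C^{-1}\|\widehat\beta_{\mathcal N}\|^2\le\langle y^0-y,\widehat\beta_{\mathcal N}\rangle\le\langle v,\widehat\beta_{\mathcal N}\rangle.$$
Applying (18) to the support of $\widehat\beta_{\mathcal N}$, we obtain
$$\|\widehat\beta_{\mathcal N}\|+\|y-y^0\|\le C\Gamma/\ell.\tag{19}$$

*Step 2: the score on $\mathcal A$ points along the signal.* Let $\delta=\widetilde\theta-\sigma\mathbf 1-G\widehat\beta_{\mathcal N}$. Then
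$$\sigma\mathbf 1=\widehat\beta_{\mathcal A}+(\widetilde\theta-\theta)-\delta,\qquad\|\delta\|\le C(\sigma+\Lambda)\sqrt{p_1}/\ell,$$
where we used (19) and $2b<1$. Taking $L_1$ norms in this identity and using (17) gives
$$\|\widehat\beta_{\mathcal A}\|_1+\Lambda p_1\ge C^{-1}(\sigma+\Lambda)p_1.$$
Now take the inner product of the same identity with $z_{\mathcal A}$. Since $\langle z_{\mathcal A},\widehat\beta_{\mathcal A}\rangle\ge\Lambda\|\widehat\beta_{\mathcal A}\|_1/2$,
$$\sigma\langle z_{\mathcal A},\mathbf 1\rangle\ge C^{-1}\Lambda\big(\|\widehat\beta_{\mathcal A}\|_1+\Lambda p_1\big)-C\Lambda(\sigma+\Lambda)p_1/\ell.$$
Hence $\langle z_{\mathcal A},\mathbf 1\rangle\ge C^{-1}\Lambda p_1$.

*Step 3: the optimality conditions fail on the decoys.* We have $v=z_{\mathcal N}+y^0-y$. On the decoys with small weight, $|z_j|\le\Lambda\sqrt d/\ell$. Using (19) for these decoys and (18) for the others, we get $\|v_T\|\le C\Gamma/\ell$. On the other hand, Step 2 gives
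$$\frac{\langle v_T,\mathbf 1\rangle}{\sqrt q}=\frac{\langle y_T^0,\mathbf 1\rangle}{\sqrt q}+\frac{\langle z_{\mathcal A},\mathbf 1\rangle}{\sqrt{p_1}}\ge C^{-1}\Lambda\sqrt{p_1}-\frac{\ell}{\sqrt n}.$$
Since $\ell n^{-1/2}\le\Gamma/\ell$, it follows that $\Lambda\sqrt{p_1}\le C\Gamma/\ell$. Then also
$$C^{-1}\sqrt{q/n}\le\|y_T^0\|\le\|v_T\|+\|z_{\mathcal A}\|\le C\Gamma/\ell.$$
Adding the last two bounds gives $\Gamma\le C\Gamma/\ell$, a contradiction. ∎

Let $\mu_m$ be the sample expectile of $\varepsilon_1,\dots,\varepsilon_m$, defined by $\sum_{i\le m}g(\varepsilon_i-\mu_m)=0$. Let $B_m=\mathbb E[\mu_m]$. In a block $[W]$ with zero true coefficients, the expectile estimator is $k^{-1}W^t\mu$, where the $k$ coordinates of $\mu$ are independent copies of $\mu_m$.

**Lemma 5.3.** *Under (A1), $\mathbb E[\mu_m^4]\le Cm^{-2}$ and $\mathrm{Var}(\mu_m)\asymp m^{-1}$ for large $m$. If (A5) and (A6) also hold, then $|B_m|\ge C^{-1}m^{-(1+\kappa)/2}$ for large $m$.*

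**Proof.** Let $\bar\xi$ and $\bar h$ be the sample means of $\xi_i$ and $h(\varepsilon_i)$. By (6), $\bar\xi=D\mu_m$ for a number $D\in[2\min(\tau,1-\tau),2]$. This gives the fourth moment bound. By the central limit theorem, each of the events $\{\pm\mu_m\ge m^{-1/2}\}$ has probability bounded away from zero. This gives the order of the variance.

Define
$$L(e,w)=(w-e)\mathbb 1_{0\le e<w}+(e-w)\mathbb 1_{w<e<0}\ge0.$$
Then $g(e-w)=g(e)-h(e)w+2(2\tau-1)L(e,w)$. Substituting this in the equation for $\mu_m$ and taking expectations yields
$$aB_m=-\mathbb E[(\bar h-a)\mu_m]+2(2\tau-1)\,\mathbb E[L(\varepsilon_1,\mu_m)].\tag{20}$$
The first term is $O(m^{-1})$ by the Cauchy–Schwarz inequality.

Suppose that $\kappa<1$, and put $w=m^{-1/2}$. If $0\le\varepsilon_1\le w$ and $\sum_{i\ge2}\xi_i\ge4\sqrt m$, then $\mu_m\ge2w$, so $L(\varepsilon_1,\mu_m)\ge w$. The same bound on $L$ holds if $-w\le\varepsilon_1<0$ and $\sum_{i\ge2}\xi_i\le-4\sqrt m$. Independence and the central limit theorem give $\mathbb E[L(\varepsilon_1,\mu_m)]\ge C^{-1}w^{1+\kappa}$. This term dominates in (20).

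Suppose that $\kappa=1$. Apply (11) to the location model, with any $c<1/2$. It shows that $\sqrt m(\mu_m-\bar\xi/a)\to0$ in probability, and hence in $L^2$ by the fourth moment bound. Therefore
$$m\,\mathbb E[(\bar h-a)\mu_m]\to a^{-1}\mathbb E[h(\varepsilon)g(\varepsilon)]=4a^{-1}\tau(2\tau-1)\mathbb E[\varepsilon_+].$$
Let $\mu'$ be the sample expectile with $\varepsilon_1$ replaced by zero, so that $|\mu_m-\mu'|\le C|\varepsilon_1|/m$. The function $L(e,w)$ is $1$-Lipschitz in $w$ and vanishes when $|e|>|w|$. Thus
$$\mathbb E|L(\varepsilon_1,\mu_m)-L(\varepsilon_1,\mu')|\le Cm^{-1}\mathbb E\big[|\mu_m|+|\mu'|\big]=O(m^{-3/2}).$$
Moreover, $\mathbb E[L(\varepsilon,w)]/w^2$ is bounded and tends to $f(0)/2$ as $w\to0$. The variable $\mu'$ is independent of $\varepsilon_1$, and $m\mu'^2$ is uniformly integrable. Hence $m\,\mathbb E[L(\varepsilon_1,\mu_m)]\to f(0)\mathbb E[g^2(\varepsilon)]/(2a^2)$. By (20),
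$$mB_m\to\frac{2\tau-1}{a^3}\Big(f(0)\mathbb E[g^2(\varepsilon)]-4\tau a\,\mathbb E[\varepsilon_+]\Big),$$
which is non-zero by (A6). ∎

**Proof of Theorem 2.2.** Choose $x<x'<\Phi(\gamma)$, and let $k$ be the largest power of $4$ not exceeding $n^c/2$. Let $H$ be a Hadamard matrix of order $k/q$ whose first column is $\mathbf 1$. In (14), take $\mathbb Z=[R_q\otimes H]$, and let the decoys be the columns of $R_q\otimes\mathbf 1$.

The design has entries in $\{-1,0,1\}$ and satisfies (2) and (15). It satisfies (A2) because both diagonal blocks do and $\|G\|=1$. By (12), the first condition of Lemma 5.2 holds with $\bar\omega=n^{b\gamma}$, with probability tending to one.

The loss separates in the coordinates $(\theta,\beta_{\mathcal N})$, so $\widetilde\beta_{\mathcal N}=k^{-1}(R_q\otimes H)^t\mu$, with $m\asymp n^{1-c}$. Each column of $R_q\otimes\mathbf 1$ sums to $k/\sqrt q$. For a decoy $j$, the variable $\widetilde\beta_j$ therefore has mean $B_m/\sqrt q$ and standard deviation of order $n^{-1/2}$. By Lemma 5.3, its absolute mean plus its standard deviation is at least $C^{-1}r_n(q)$.

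The normal density with this mean and variance is at most $C/r_n(q)$ on the interval $[-r_n(q)/\ell^5,\ r_n(q)/\ell^5]$. The Berry–Esseen theorem, with the moment bounds of Lemma 5.3, gives
$$\mathbb P\big[|\widetilde\beta_j|\le r_n(q)/\ell^5\big]\le C\ell^{-5}+Ck^{-1/2}.$$
By Markov's inequality, with probability tending to one, all but at most $q/\ell^4$ decoys satisfy $\omega_j\le\ell^{5\gamma}r_n(q)^{-\gamma}$. Since $x'<\Phi(\gamma)$, relation (10) shows that this is at most $\bar\omega\sqrt d/\ell$. Lemma 5.2 now gives more than $q/\ell^4\ge n^x$ errors for every $\lambda$. ∎

**Proof of Theorem 2.3.** For $\tau=1/2$, the three vectors in (12) are exactly of the form $M\xi$. If $c\le1/2$, the truncation in the proof of Lemma 5.1 gives (12) with $\varrho=1$, because $\eta^2\le n^{-1}$. If $\varepsilon$ is sub-Gaussian, then $\|M\xi\|_\infty=O_{\mathbb P}(\sqrt{\ell/n})$, with the same conclusion.

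The proofs of Theorems 2.1(i) and 2.2 use (A5) and (A6) only through (12) and the inequality $|B_m|/\sqrt q+n^{-1/2}\ge C^{-1}r_n(q)$. The latter is automatic when $\varrho=1$. ∎

### 5.2. Proofs of the results of Section 3

Throughout this subsection, $\bar\omega=n^{\min(b\gamma,\zeta)}$.

**Proof of Theorem 3.1.** By (9), we may work on the event $\|z(\beta^0)\|_\infty\le\nu/4$. Let $\beta^0+\Delta$ minimize $n^{-1}Q_n(\beta)+\sum_j\pi_j|\beta_j|$, where $\pi_j\le5\nu/4$ on $\mathcal A$ and $\pi_j\ge\nu$ elsewhere. Relations (6) and (8) give
$$C^{-1}n^{-1}\|\mathbb X\Delta\|^2\le\tfrac32\nu\|\Delta_{\mathcal A}\|_1-\tfrac34\nu\|\Delta_{\mathcal A^c}\|_1.$$
Thus $\|\Delta\|_1\le3n^{s/2}\|\Delta\|$, and (A2′) yields
$$\|\Delta\|+n^{-1/2}\|\mathbb X\Delta\|\le Cn^{s/2}\nu=o(n^{-b}).\tag{21}$$

Apply this first to $\check\beta$. It follows that $\omega_j\le(1+o(1))\bar\omega$ on $\mathcal A$ and $\omega_j\ge\bar\omega$ elsewhere. Since $\lambda=\nu/\bar\omega$, relation (21) also applies to $\widehat\beta$. In particular, $\mathcal A\subseteq\widehat{\mathcal A}$.

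Suppose that $\widehat{\mathcal A}\setminus\mathcal A$ contains a set $S$ with $|S|=\lceil n^x\rceil\le n^s$. By (6), (8), (A2′) and (21),
$$\lambda\|\omega_S\|=\|z_S(\widehat\beta)\|\le Cn^{s/2}\nu.$$
By (21) for the pilot, at least half of the indices in $S$ satisfy $\check\beta_j^2\le Cn^{s-x}\nu^2$. Consequently,
$$n^x\min\big\{(n^{x+1-s}/\ell^2)^\gamma,\ n^{2\zeta}\big\}\le Cn^s\bar\omega^2.$$
But $x>\Psi(\gamma)$ means that both $x+\gamma(x+1-s)>s+2b\gamma$ and $x+2\zeta>s+2\min(b\gamma,\zeta)$. This is a contradiction. ∎

**Proof of Theorem 3.2.** Choose $x<x'<\Psi(\gamma)$, and define $q$, $p_1$, $d$ and $\sigma$ as in (14). Let $k$ be the power of $4$ in $[400n^s,1600n^s)$.

*Step 1: the design.* It is block diagonal with three parts. Both minimization problems separate over these parts, so it suffices to find enough errors in one of them for each $\nu$.

Part I has the form (14), with $\mathcal N=T\cup K$ and $|K|=k$. Put $t=\langle\beta_T,\mathbf 1\rangle/\sqrt q$ and $P=I_q-\mathbf 1\mathbf 1^t/q$, and define
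$$\mathbb Z\beta_{\mathcal N}=\begin{pmatrix}[R_q]P\beta_T\\ [\pm R_k]\vartheta\end{pmatrix},\qquad\vartheta=\beta_K-t\mathbf 1/\sqrt k.$$
The sign is chosen so that $\pm B_m\le0$, where $m=\lfloor n/(8k)\rfloor$. Part II is a copy of Part I with the columns in $K$ deleted.

Both parts have entries bounded by $2$. For a vector $v$ with at most $q$ non-zero entries, $|\langle v_K,\mathbf 1\rangle|/\sqrt k\le\sqrt{q/k}\,\|v_K\|$, so both satisfy (15). Part II satisfies (A2). Part I has a one-dimensional kernel, spanned by
$$v^*=\big(-\mathbf 1/\sqrt{p_1},\ \mathbf 1/\sqrt q,\ \mathbf 1/\sqrt k\big)$$
in the coordinates $(\mathcal A,T,K)$. Its other singular values have order $\sqrt n$. Indeed, with $t$ computed from $v$, the definitions give
$$n^{-1/2}\|\mathbb X^{\mathrm I}v\|\asymp\|v-tv^*\|\asymp\mathrm{dist}(v,\mathbb Rv^*).\tag{22}$$

Part III only brings the number of columns up to $\lfloor n^c\rfloor$, and its coefficients are zero. It is a matrix $\mathbb B$ of signs with $N=\lfloor n/8\rfloor$ rows, such that
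$$\big|\|\mathbb Bv\|-\sqrt N\|v\|\big|\le C\sqrt\ell\,\|v\|_1\quad\text{for all }v.$$
Such a matrix exists by the deviation inequality of Liaw et al. (2017). For independent random signs and any bounded set $\mathcal T$, it states that
$$\mathbb E\sup_{v\in\mathcal T}\big|\|\mathbb Bv\|-\sqrt N\|v\|\big|\le C\,\mathbb E\sup_{v\in\mathcal T}|\langle\mathsf g,v\rangle|,$$
where $\mathsf g$ is a standard Gaussian vector. We take $\mathcal T$ to be the unit $L_1$ ball.

To check (A2′), let $\|v\|=1$ and $\|v\|_1\le4n^{s/2}$. Then $|\langle v,v^*\rangle|\le\sqrt2+1/5<\sqrt3=\|v^*\|$, so $\mathrm{dist}(v,\mathbb Rv^*)\asymp1$. The error term for $\mathbb B$ is $o(\sqrt n)$. Hence $\|\mathbb Xv\|\asymp\sqrt n$.

*Step 2: the event.* Let $\widetilde\vartheta=\pm k^{-1}R_k\mu$ be the expectile estimator in the last block of Part I. Its coordinates have mean $\pm B_m/\sqrt k\le0$ and variance of order $1/n$, and they are uncorrelated. By Lemma 5.3 and Lyapunov's theorem, any sequence of pairs of distinct standardized coordinates converges to a pair of independent standard normal variables.

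Chebyshev's inequality therefore shows that, with probability tending to one,
$$k^{-1}\big|\{j:\widetilde\vartheta_j<-2n^{-1/2}/\ell\}\big|\ge\tfrac12-\tfrac1{500}.\tag{23}$$
We work on the intersection of this event, the event $\|z(\beta^0)\|_\infty\le\ell n^{-1/2}$, and the events of Lemma 5.2 for Parts I and II. None of these events depends on $\nu$ or $\lambda$.

*Step 3: the pilot on the significant variables.* Fix $\nu\in(0,\bar\nu_n]$. Within Part I or Part II, evaluate $z$, $y$, $t$ and $\vartheta$ at $\check\beta$, and put $\Delta=\check\beta-\beta^0$. We claim that
$$\|\Delta\|\le C\sqrt{p_1}\,(\nu+\ell n^{-1/2})=o(\sigma).\tag{24}$$
In Part II this follows from (7) and (8). In Part I, relations (6), (8) and (22) give the same bound for $\Delta-tv^*$, whose component on $K$ is $\vartheta$. It remains to bound $t$.

Since $\langle z,v^*\rangle=0$,
$$\frac{\langle z_K,\mathbf 1\rangle}{\sqrt k}=\frac{\langle z_{\mathcal A},\mathbf 1\rangle}{\sqrt{p_1}}-\frac{\langle z_T,\mathbf 1\rangle}{\sqrt q}.\tag{25}$$
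The average of the coordinates of $z_K$ is thus at most $\nu/10$ in absolute value. By (8), at most $55\%$ of the coordinates of $\check\beta_K=\vartheta+t\mathbf 1/\sqrt k$ are positive, and at most $55\%$ are negative. Hence $\|\vartheta\|^2\ge0.45\,t^2$, which proves (24).

By (24), the first condition of Lemma 5.2 holds in both parts, and $z_{\mathcal A}=\nu\mathbf 1$. Relation (16) becomes
$$y_T=z_T-\nu\sqrt d\,\mathbf 1.\tag{26}$$
In particular, $\|Py_T\|\le\nu\sqrt q$. Only the block $[R_q]P$ contributes to $Py_T$, so (6) gives $\langle P(y_T^0-y_T),P\check\beta_T\rangle\ge C^{-1}\|P\check\beta_T\|^2$. Therefore
$$\|P\check\beta_T\|\le C\sqrt q\,(\nu+\ell n^{-1/2}).\tag{27}$$

*Step 4: the pilot on the decoys.* Put $\nu_0=n^{-1/2}\ell^{-2}$ and $\nu'=\max(\nu,\nu_0)$. We show that, in one of the two parts,
$$|t|\ge C^{-1}\nu'\sqrt{p_1}.\tag{28}$$

If $\nu\ge\nu_0$, use Part II. Since $d$ grows as a power of $n$, relations (6) and (26) give
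$$C\|\check\beta_T\|\ge\|y_T-y_T^0\|\ge\nu\sqrt{p_1}/2.$$
We have $\|\check\beta_T\|^2=t^2+\|P\check\beta_T\|^2$, and the last term is negligible by (27). This proves (28).

If $\nu<\nu_0$, use Part I. By (25), the average of $z_K$ is at least $\nu(\sqrt{p_1}-\sqrt q)/\sqrt k\ge\nu/120$. The proportion of negative coordinates of $\check\beta_K$ is therefore at most $1/2-1/240$.

By (7), $\|\vartheta-\widetilde\vartheta\|\le C\|z_K\|\le C\nu_0\sqrt k$. Thus $|\vartheta_j-\widetilde\vartheta_j|\le n^{-1/2}/\ell$ outside a proportion $C\ell^{-2}$ of the indices. If $t/\sqrt k$ were at most $n^{-1/2}/\ell$, relation (23) would make the proportion of negative coordinates at least $1/2-1/500-o(1)$, which is too large. Hence $t>\sqrt{k/n}/\ell$, and (28) holds again.

*Step 5: conclusion.* In the part where (28) holds, write $\check\beta_T=t\mathbf 1/\sqrt q+P\check\beta_T$. By (27), all but at most $Cq\ell^6/d\le q/\ell^4$ decoys satisfy $|\check\beta_j|\ge C^{-1}\nu_0\sqrt d$. For these decoys,
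$$\omega_j\le\min\big\{C\ell^{2\gamma}(n/d)^{\gamma/2},\ n^\zeta\big\}.$$
Recall that $d\asymp n^{s-x'}$ and $x'<\Psi(\gamma)\le s$. There are two cases.

- If $s-x'>2(\zeta-b\gamma)_+$, then $n^\zeta\le\bar\omega\sqrt d/\ell$.
- Otherwise $\zeta>b\gamma$, so $\bar\omega=n^{b\gamma}$, and $(1+\gamma)(s-x')>\gamma(1-2b)$. Then $C\ell^{2\gamma}(n/d)^{\gamma/2}\le\bar\omega\sqrt d/\ell$.

In both cases the second condition of Lemma 5.2 holds. That lemma gives more than $q/\ell^4\ge n^x$ selection errors for every $\lambda>0$. ∎

## References

Bickel, P.J., Ritov, Y., Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37, 1705–1732.

Ciuperca, G. (2018). Variable selection in high-dimensional linear model with possibly asymmetric or heavy-tailed errors. arXiv:1812.03121.

Gu, Y., Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. *Ann. Statist.* 44, 2661–2694.

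Holzmann, H., Klar, B. (2016). Expectile asymptotics. *Electron. J. Stat.* 10, 2355–2371.

Huang, J., Ma, S., Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sinica* 18, 1603–1618.

Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1, 799–821.

Kapetanios, G., Sarafidis, V., Ventouri, A. (2026). Model selection in high-dimensional linear regression using boosting with multiple testing. arXiv:2602.19705.

Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169, 277–299.

Newey, W.K., Powell, J.L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

van de Geer, S., Bühlmann, P., Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Stat.* 5, 688–749.

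Zhao, P., Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 1418–1429.

Zou, H., Zhang, H.H. (2009). On the adaptive elastic-net with a diverging number of parameters. *Ann. Statist.* 37, 1733–1751.
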